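# Short Proofs and Corrections for a Two-Agent Search Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the game of Gao and Reyzin [1], in which two players look for a target on a path using private feedback. Their main result consists of three theorems, one for each of three costs. The two zero-sum theorems are false as stated, so we cannot prove them. We refute both and give short proofs of corrected statements for all starting positions. Under the continuous cost, one identity shows that binary search is the unique equilibrium. Under the discrete cost, there is an explicit pure equilibrium. For the third theorem, we prove that the cooperative strategy beats one-player search, and we determine exactly when it is an equilibrium and when it is jointly optimal.**

## I. Introduction

This paper concerns one round of a search by two players for a random target on a path. Each player has made a query and privately learned on which side of it the target lies. Both now choose their next query. Gao and Reyzin [1] introduced this game as a two-player version of binary search in graphs [2] and interactive learning [3]. They analyze competition by building a game tree, extracting a matrix and equalizing its columns.

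We compute best responses directly, with no game tree or matrix. This shortens the analysis, and it shows that the mixed strategies of [1, Theorems 1 and 2] are not in general equilibria. We know of no earlier correction or alternative proof.

Other competitive versions of binary search are studied in [4], [5]. The game with discrete cost resembles electoral competition with private signals, where Bernhardt, Duggan and Squintani [6] show that pure equilibria use conditional medians. For cooperation we borrow two standard ideas from quantization [7], [8] and from Fejes Tóth's theorem on sums of moments [9]: bound the cost of a cell by its size, and move a point to the center of its cell. The distinction between equilibrium and joint optimality is classical in team theory [10]. The cooperative strategy and the use of the three region midpoints are due to [1]. Our proofs invoke no result from these papers.

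### A. Results summary

The first queries divide the path into regions of lengths $L,M,R$, with $L+M+R=1$. Table I gives the next query of the left player $x$ when his feedback points towards $y$. After the other feedback, he queries the midpoint of $L$ in every case.

**TABLE I:** The strategies of [1] and the results proved here.

| cost | strategy in [1] | result |
|---|---|---|
| continuous zero-sum | mix the midpoints of $M$ and $R$ | Never an equilibrium. The unique equilibrium queries the midpoint of $M\cup R$. |
| discrete zero-sum | mix the midpoints of $M$ and $R$ | Not an equilibrium if $L,R<M$. One equilibrium queries the midpoint of $M$ if $M\ge\max\{R,\frac13\}$, and that of $R$ otherwise. |
| mutual | $\frac14$-quantile of $M$ | An equilibrium iff $L,R\le\frac32M$. Jointly optimal iff $L,R\le\frac12M$. Always beats one-player search. |

The summary in [1] assumes $M>R$, which for the other player reads $M>L$. On that whole range we obtain [1, Theorem 3], if "optimal" means that neither player gains by deviating, as in the conclusion of its proof. If it means jointly optimal, the theorem holds only on the smaller range in Table I. Our equilibrium proof for this cost is not shorter than the argument in [1], because it must also exclude deviations that are dismissed informally there.

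## II. Model of the search game

We use the continuous model of [1, Section III]. The target $t$ is uniform on $[0,1]$. The first queries $x_1<y_1$ cut $[0,1]$ into consecutive intervals $L,M,R$ of positive length. The same letters denote their lengths, and $m_L,m_M,m_R$ denote their midpoints. Thus
$$m_M-m_L=\frac{L+M}{2},\qquad m_R-m_M=\frac{M+R}{2}.$$

Player $x$ learns whether $t\in L$ (written $x_1\leftarrow$) or $t\in M\cup R$ (written $x_1\rightarrow$). Player $y$ learns whether $t\in L\cup M$ or $t\in R$. They then simultaneously choose points of $[0,1]$, possibly at random, each minimizing his expected cost in this round.

Write $a,b$ for the queries of $x$ after left and right feedback, and $c,d$ for those of $y$. The pair queried is
$$(a,c)\ \text{ if } t\in L,\qquad (b,c)\ \text{ if } t\in M,\qquad (b,d)\ \text{ if } t\in R.$$
To verify a Nash equilibrium, it suffices to exclude deterministic deviations after each feedback separately. Reflecting the path exchanges the players, so we check only $x$. We write $z_+=\max\{z,0\}$, and $|A|$ for the Lebesgue measure of a set $A$.

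## III. Interactive search on a path

### A. Competition under continuous cost

*1) Continuous cost:* Player $x$ pays player $y$
$$C(x\mid y,t)=(x-t)^2-(y-t)^2. \tag{1}$$

*2) Equilibrium strategy:* Each player performs binary search, querying the midpoint of the interval consistent with his own feedback.

**Theorem 1.** *Under cost (1), binary search is the unique best response to every strategy of the opponent. Hence binary search by both players is the unique Nash equilibrium.*

*Proof.* Condition on the feedback of $x$, and let $\mu$ be the conditional mean of $t$, which is the midpoint of his interval. A query $q$ has expected cost
$$(q-\mu)^2+\operatorname{Var}(t)-\mathbb E[(y-t)^2].$$
The moves are simultaneous, so only the first term depends on $q$. Its unique minimizer is $q=\mu$. $\square$

*3) The earlier statement:* Theorem 1 of [1] asserts an equilibrium in which, after $x_1\rightarrow$, player $x$ queries $m_M$ with probability $p_M=\frac{M}{M+R}$ and $m_R$ with probability $p_R=\frac{R}{M+R}$. These points are at distances $R/2$ and $M/2$ from $\mu$. Whatever $y$ does, switching to $\mu$ therefore saves
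$$p_M\frac{R^2}{4}+p_R\frac{M^2}{4}=\frac{MR}{4}>0.$$
So the assertion fails for all $L,M,R$. Allowing only the queries $m_L,m_M,m_R$ does not repair it, since $m_M$ and $m_R$ are equally good only if $M=R$.

The error lies in the passage to a matrix. If $x$ chooses $m_M$ with probability $p$, the two columns equalized in [1] have values proportional to $(1-p)p_M$ and $p\,p_R$. The choice $p=p_M$ does minimize their *maximum*. But the first column arises when $t\in M$ and the second when $t\in R$, so $y$ does not choose between them. Up to a term independent of $p$, player $x$ pays their *sum*.

### B. Competition under discrete cost

*1) Discrete cost:* Player $x$ pays player $y$
$$C(x\mid y,t)=\operatorname{sign}\big[(x-t)^2-(y-t)^2\big]. \tag{2}$$
For a region $I$, put $K_I(u,v)=\int_I C(u\mid v,t)\,dt$, so that $K_I(u,v)=-K_I(v,u)$. Let $[z]_I$ denote $z$ clipped to $[-I,I]$. If $u>v$, the query $u$ loses exactly when $t<(u+v)/2$. Hence
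$$K_I(u,v)=[u+v-2m_I]_I\ \text{ for } u>v,\qquad K_I(u,m_I)=\min\{|u-m_I|,I\}\ \text{ for all } u. \tag{3}$$

*2) Equilibrium strategy:* Player $x$ uses the following rule, and $y$ uses its mirror image.

- After $x_1\leftarrow$, query $m_L$.
- After $x_1\rightarrow$, query $m_M$ if $M\ge\max\{R,\frac13\}$, and $m_R$ otherwise.

**Theorem 2.** *Under cost (2), these strategies form a Nash equilibrium for all $L,M,R$.*

*Proof.* We have $d=m_R$ and $c\in\{m_M,m_L\}$. We must show that the prescribed $a$ minimizes $K_L(a,c)$ and that the prescribed $b$ minimizes
$$F(b)=K_M(b,c)+\min\{|b-m_R|,R\}.$$

*Case 1, $c=m_M$:* Here $M\ge\max\{L,\frac13\}$. By (3), $K_L(m_L,c)=-L$, the least possible value. By the triangle inequality,
$$F(b)=\min\{|b-m_M|,M\}+\min\{|b-m_R|,R\}\ge\min\Big\{M,R,\frac{M+R}2\Big\}=\min\{M,R\}.$$
Equality holds at $m_M$ if $M\ge R$, and at $m_R$ otherwise, as required.

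*Case 2, $c=m_L$:* By (3), $a=m_L$ is optimal. We may assume $b\in M\cup R$, since moving $b$ from $L$ to the left end of $M$ brings it closer to every possible target. On this range, (3) shows that $K_M(b,m_L)$ is 1-Lipschitz and at least $-M$. Therefore
$$F(b)\ge F(m_R)\ \text{ if } |b-m_R|\le R,\qquad F(b)\ge R-M\ \text{ otherwise}.$$
Moreover,
$$F(m_R)=\Big[\frac{R-L}{2}\Big]_M=\Big[R-M+\frac{3M-1}{2}\Big]_M .$$
If $M<\frac13$, then $F(m_R)\le R-M$, so the prescribed query $m_R$ is optimal. If $M\ge\frac13$, then $c=m_L$ forces $L>M$, and hence $R<M$. Now $F(m_R)\ge R-M=F(m_M)$, so the prescribed query $m_M$ is optimal. $\square$

*3) The earlier statement:* The strategies of [1, Theorem 2] have $d=m_R$ and $c\in\{m_L,m_M\}$, and give positive probability to both $b=m_M$ and $b=m_R$. Formula (3) gives these values of $(F(m_M),F(m_R))$:

| | $c=m_M$ | $c=m_L$ |
|---|---|---|
| $L,R<M$ | $\big(R,\ \frac{M+R}2\big)$ | $\big(R-\frac{L+M}2,\ \frac{R-L}2\big)$ |
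| $L=R>M$ | $\big(\frac{M+R}2,\ M\big)$ | $\big(\frac{R-M}2,\ 0\big)$ |

In every entry, $F(m_R)-F(m_M)=\frac{M-R}{2}\ne0$. So on both ranges $x$ strictly prefers one of the two queries, and mixing them is not a best response.

### C. Cooperation

*1) Mutual cost:* Both players pay
$$C(x,y\mid t)=\min\{(x-t)^2,(y-t)^2\}. \tag{4}$$
For every measurable set $A\subseteq[0,1]$, point $q$ and number $\ell\ge0$,
$$\int_A(q-t)^2\,dt\ \ge\ \frac{\ell^3}{12}+\frac{\ell^2}{4}\big(|A|-\ell\big). \tag{5}$$
Indeed, the integral of $\ell^2/4-(q-t)^2$ over $A$ is at most its integral over the interval where it is positive, which is $\ell^3/6$.

*2) Cooperative strategy:* As in [1], take $a=m_L$ and $d=m_R$, and let $b$ and $c$ be the $\frac14$- and $\frac34$-quantiles of $M$.

**Theorem 3.** *Under cost (4), the cooperative strategy*

1. *has lower expected cost than any one-player search, even by a player who is told the region of the target;*
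2. *minimizes the expected cost over all pairs of strategies if and only if $L,R\le M/2$;*
3. *is a Nash equilibrium if and only if $L,R\le 3M/2$.*

*Proof of 1.* The four queries are the midpoints of $L$, the two halves of $M$, and $R$. An interval of length $\ell$ served from its midpoint contributes $\ell^3/12$. So the expected cost is at most
$$V=\frac{L^3+R^3}{12}+\frac{M^3}{48}.$$
A single player who knows the region pays at least $(L^3+M^3+R^3)/12>V$.

*Proof of 2.* Take any $a,b,c,d$. Assign each target to the nearer of the two queries made for it, breaking ties in favor of $x$. Let the sets assigned to $a,b,c,d$ have measures $\alpha,\beta,\gamma,\delta$. Then $\alpha\le L$, $\delta\le R$, and $\beta+\gamma-M=(L-\alpha)+(R-\delta)$. Applying (5) to the four sets with $\ell=L,\frac M2,\frac M2,R$ and adding gives
$$\mathbb E[C]\ \ge\ V+\frac{M^2-4L^2}{16}(L-\alpha)+\frac{M^2-4R^2}{16}(R-\delta).$$
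This is at least $V$ when $L,R\le M/2$. Averaging extends the bound to randomized strategies.

Conversely, suppose by symmetry that $R>M/2$, and exchange $b$ and $c$ in the cooperative strategy. The cost on $M$ is unchanged, $c$ moves closer to all of $L$, and $b$ moves closer to all of $R$. The left end of $R$ is now at distance $M/4<R/2$ from $b$, so the cost strictly drops near that end.

*Proof of 3.* Suppose $L,R\le 3M/2$, and fix the prescribed $c,d$.

*Case 1, $x_1\leftarrow$:* For any $a$, let $A\subseteq L$ be the set of targets nearer to $a$ than to $c$. Every other target in $L$ costs at least $(3M/4)^2\ge L^2/4$. Adding this to (5) with $\ell=L$ shows that $L$ contributes at least $L^3/12$. The query $a=m_L$ achieves this bound.

*Case 2, $x_1\rightarrow$:* Change coordinates so that $M=[0,4]$. Then $c=3$, $4<d\le7$, and the prescribed query is $b=1$. We may assume $0\le b\le d$. Indeed, a query $b<0$ is no better than $0$. A query $b>d$ is no better than its reflection in $d$, which costs the same on $R$ and is closer to all of $M$.

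We maximize what $x$ saves relative to $y$ searching alone. If $y$ queries a point $v$ of a region $I$, the saving on $I$ is the area of a triangle:
$$S_I=\int_I\big((v-t)^2-(b-t)^2\big)_+\,dt=|v-b|\,w^2,$$
where $w$ is the length of the part of $I$ nearer to $b$ than to $v$. With $\varphi(z)=(6-z)z_+^2$, this gives
$$4S_M=\begin{cases}\varphi(b+3),& b\le3,\\ (b-3)(5-b)_+^2,& b\ge3,\end{cases}\qquad 4S_R=(d-b)(d+b-8)_+^2\le\varphi(b-1).$$
Since $32-\varphi(z)=(z-4)^2(z+2)$ for $z\ge0$, we have
$$\begin{aligned}
b\le3:&\quad 32-4S_M=(b-1)^2(b+5)\ge(b-1)_+^2(7-b)\ge4S_R,\\
b\ge3:&\quad 32-4S_R\ge(b-5)^2(b+1)\ge4S_M.
\end{aligned}$$
Thus $S_M+S_R\le8$ for every $b$, and $b=1$ attains $S_M=8$.

Conversely, suppose by symmetry that $L>3M/2$. The right end of $L$ is then strictly nearer to $c$ than to $a=m_L$. So the targets assigned to $a$ form a proper initial interval of $L$, whose midpoint is not $a$. Moving $a$ to that midpoint strictly lowers their total cost, and the other targets in $L$ can still use $c$. $\square$

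### D. Comparison of search efficiency

Section III-D of [1] compares strategies by their mutual cost conditioned on $t\in M$. For any two queries, apply (5) with $\ell=M/2$ to the two parts of $M$ assigned to them. The conditional cost is at least $M^2/48$, and cooperation attains this value. So no pair of strategies does better by this measure, and the assumption $L=R$ made there is unnecessary.

The conclusion of [1] that competition slows the search fails under the continuous cost, where the equilibrium is binary search itself. Under the discrete cost, the equilibrium of Theorem 2 does sacrifice individual accuracy. After $x_1\rightarrow$, the expected squared distance from $x$ to the target exceeds that of binary search by $R^2/4$ if he queries $m_M$, and by $M^2/4$ if he queries $m_R$.

## IV. Interactive search on trees

The argument for Theorem 1 needs only that the cost has the form $\lambda(x,t)-\lambda(y,t)$ for some loss $\lambda$. It therefore applies to any finite tree or connected graph, with any prior and with noisy feedback. The one-step equilibria are exactly the profiles in which each player uses only vertices that minimize his own posterior expected loss. When $\lambda$ is graph distance, these vertices are weighted medians, as used in [2]. We make no claim about Theorems 2 and 3 on trees.

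## V. Future directions

Theorem 3 leaves open which strategies are jointly optimal when $\max\{L,R\}>M/2$. Also, as in [1], all equilibria here concern a single round. Over several rounds a query can reveal earlier feedback to the opponent, so the proof of Theorem 1 does not apply to players who value future costs.
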